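# Collision Probability of Contracting Planar Navigation Controllers: A Cubical Foam Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Contraction certificates are used to argue that learned navigation controllers are safe. We show that they also force a minimum probability of collision. Consider $N$ planar single integrators that start uniformly at random and must avoid either a disc obstacle or, at a fixed low density, one another. If the closed loop contracts in the Euclidean norm with overshoot $C$ and rate $\rho$, it avoids collision with probability at most $\exp(-c(\sqrt N+N\sqrt{1-\rho})/C)$. The first term survives an additive offset of a quarter of the safety distance. For $C$ above an absolute constant, we give matching time-varying controllers with memory, without input or workspace limits. They attain the exponent up to constants at every rate $\rho\ge1/2$ for obstacle avoidance, and when the rate is free for multi-agent navigation. The rate term rests on a new density bound for periodic cells whose gaps grow with their Hamming distance.

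## 1. Introduction

Actor-Critic Model Predictive Control (MPC) lets a neural network set the cost of an online optimizer (Romero et al., 2024). Marino, Modugno and Cognetti (2026) certify a Transformer version of this loop using contraction theory (Lohmiller and Slotine, 1998; Tsukamoto et al., 2021). Under their small-gain condition, any two trajectories approach each other exponentially, up to an offset. The overshoot is set by the condition number of a Riccati metric. They report collision-free obstacle avoidance and multi-agent navigation, and observe that the certificate costs agility. It is natural to ask how far the offset, the overshoot and the rate can be improved on such tasks.

Topology gives a qualitative limit. No continuous feedback or planner solves these tasks from every start (Koditschek and Rimon, 1990; Farber, 2003); see arXiv:2612.40231 for a recent version for formations. However, the exceptional starts can have measure zero, as they do for navigation functions and geodesic planners (Błaszczyk and Carrasquel, 2016). These results therefore give no bound on the collision probability. We know of no earlier bound in terms of the contraction constants and the number of agents.

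We obtain one from *cubical foams*, the tilings of $\mathbb R^n$ by integer translates of one cell. Feige et al. (2007) related their surface area to parallel repetition. Building on Raz (2011), Kindler et al. (2008) found cells of area $O(\sqrt n)$, far below the $2n$ of the cube; see also Alon and Klartag (2009). Braverman and Minzer (2020) showed that permutation symmetry removes most of this saving.

This paper makes three contributions. First, we show that the safe starts of a contracting loop form a foam with thick walls, which forces collisions. Second, we prove that the cube is again optimal, up to a constant in the exponent, when walls thicken with the square root of the Hamming distance between cells. This gives the price of fast contraction. Third, we construct matching controllers, allowing memory and unconstrained motion. On our two tasks, collision probability $\varepsilon\le1/2$ then requires, and is achieved by, a metric condition number of order $N/\varepsilon^2$. For obstacle avoidance the order becomes $N^2/\varepsilon^2$ if the rate is fixed or the vehicles cannot communicate, even though they never interact physically.

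## 2. Preliminaries and Problem Formulation

We use the multi-agent plant of Marino et al., with the sampling time absorbed in the input:

$$x_{k+1}=x_k+u_k,\qquad x_k\in(\mathbb R^2)^N. \tag{1}$$

Agents move linearly between samples. A *controller* is any deterministic Borel feedback law. It may depend on time and on an internal state $z_k$ with a fixed initial value. There is no noise, and $x_k(a)$ denotes the trajectory from $x_0=a$. We write $|\cdot|=\|\cdot\|_2$ and take the safety distance as the unit of length.

**Obstacle Avoidance (OA).** The vehicles do not interact, as when they fly around a cylinder at different altitudes. The *clearance* of a configuration is $\min_i|x_i|$. The start set is $\mathcal X_0=\{a:1\le|a_i|\le2\text{ for all }i\}$, and the goal is $g_i=(2,0)$.

**Multi-Agent Navigation (MA).** Here $N\ge2$, and the clearance is $\min_{i\ne j}|x_i-x_j|$. The set $\mathcal X_0$ consists of the configurations in $[0,\ell]^{2N}$ with clearance at least 1. The goal $g$ is any configuration with clearance at least 2.

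**Assumption 1.** The start is uniform on $\mathcal X_0$. In MA, $\ell$ is a multiple of 6 and the density $\varphi=N/\ell^2$ is at most $1/72$.

A start is *safe* if the clearance stays at least 1 at all real times. The *collision exponent* is

$$\Lambda=-\log\mathbb P(\text{the start is safe}).$$

The collision probability is thus $1-e^{-\Lambda}$, which is close to $\Lambda$ when $\Lambda$ is small.

**Definition 1.** Let $C\ge1$, $\rho\in(0,1)$, $b\ge0$ and $p\in\{2,\infty\}$. The loop is *$(C,\rho,b)_p$-contractive* if

$$\|x_k(a)-x_k(a')\|_p\le C\rho^k\|a-a'\|_p+b\qquad(k\ge0,\ a,a'\in\mathcal X_0). \tag{2}$$

Its *energy gain* is the least $\Gamma\in[1,\infty]$ such that $\sum_{k\ge0}|x_k(a)-x_k(a')|^2\le\Gamma^2|a-a'|^2$ on $\mathcal X_0$.

**Definition 2.** The loop has a *metric certificate* $(\chi,\rho)$ if the joint state $(x,z)$ evolves by smooth maps $\Phi_k$ of a Euclidean space, and there are smooth matrix fields $M_k$ and a number $\underline m>0$ such that, everywhere,

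$$\underline mI\preceq M_k\preceq\chi\underline mI,\qquad D\Phi_k^\top(M_{k+1}\circ\Phi_k)D\Phi_k\preceq\rho^2M_k .$$

**Lemma 1** (Lohmiller and Slotine, 1998). *A loop with a metric certificate $(\chi,\rho)$ is $(\sqrt\chi,\rho,0)_2$-contractive.*

Our lower bounds use only Definition 1, while our main constructions satisfy Definition 2. Section 3 turns a contracting loop into a periodic family of separated cells. Section 4 bounds the density of such families. Section 5 combines the two and gives the constructions, and Section 6 returns to Actor-Critic MPC. Proofs are in the Appendix.

## 3. Winding Structure of Contracting Loops

We place each start $a$ in a torus of equally likely starts. In OA, let $n=N$, and obtain $a(\theta)$, for $\theta\in\mathbb R^n$, by turning vehicle $j$ about the origin through the angle $2\pi\theta_j$.

In MA, divide $[0,\ell]^2$ into boxes of side 6. Two agents form a *pair* if they are the only agents in a box, their distance is at most 2, and their midpoint is within distance 1 of the center of the box. Let $n=n(a)$ be the number of pairs. Obtain $a(\theta)$ by turning pair $j$ about its midpoint through $2\pi\theta_j$. Both agents stay at least 1 from the boundary of their box. These rotations therefore preserve $\mathcal X_0$, the set of pairs and the uniform measure.

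**Lemma 2 (Number of Pairs).** *Under Assumption 1, in MA, $\mathbb E\,e^{-tn(a)}\le e^{-t\varphi N/20}$ for $0\le t\le1/32$.*

**Definition 3.** A *labeled set* is a $\mathbb Z^n$-periodic Borel set $S\subseteq\mathbb R^n$ with a Borel map $W:S\to\mathbb Z^n$ such that $W(\theta+w)=W(\theta)+w$ for all $w\in\mathbb Z^n$. Its *density* is the volume of $S\cap[0,1)^n$. We write $d_H(\theta,\theta')$ for the number of coordinates in which $W(\theta)$ and $W(\theta')$ differ.

**Lemma 3 (Separation of Winding Classes).** *Let the loop be $(C,\rho,b)_p$-contractive with $b\le1/4$. For every $a\in\mathcal X_0$, the set $S=\{\theta:a(\theta)\text{ is safe}\}$ has a labeling such that any $\theta,\theta'\in S$ with different labels satisfy*

$$\|\theta-\theta'\|_p\ge\frac1{32C},\qquad|\theta-\theta'|\ge\frac{\sqrt{d_H(\theta,\theta')}}{10\Gamma}.$$

The label counts the turns made by each vehicle or pair. One disagreement forces two trajectories apart at some time, which the overshoot must allow. Many disagreements can be spread over time, but each adds to the energy gain.

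## 4. Density of Separated Periodic Cells

The first separation in Lemma 3 is handled by a standard volume argument.

**Lemma 4.** *If points of a labeled set with different labels satisfy $\|\theta-\theta'\|_p\ge\delta$, its density is at most $\exp(-\delta n^{1-1/p})$.*

For $p=2$, this argument yields only the exponent $\delta\sqrt n$, even under the second separation, since cells whose labels differ in one coordinate may still be only $\delta$ apart. To reach $\delta n$, we use the following inequality.

**Lemma 5 (Variance of Lipschitz Quantizers).** *Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, let $S$ be a Borel set with $\gamma(S)>0$, and let $X$ have law $\gamma(\cdot\mid S)$. If $F:S\to\mathbb R^d$ is 1-Lipschitz and takes finitely many values, then*

$$\mathbb E|F(X)-\mathbb EF(X)|^2\le128\log\frac1{\gamma(S)}.$$

The bound depends on neither $n$ nor $d$. The identity map of $\mathbb R^n$ shows that it fails for general Lipschitz maps.

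**Theorem 1 (Cubes Are Optimal under Hamming Separation).** *If a labeled set satisfies $|\theta-\theta'|\ge\delta\sqrt{d_H(\theta,\theta')}$ for all $\theta,\theta'\in S$, its density is at most $\exp(-\delta n/258)$.*

The cubes $w+[0,1-\delta]^n$ satisfy the hypothesis and have density $(1-\delta)^n$. For $\delta\le1/2$, the exponent is therefore sharp up to its constant.

## 5. Closed-Loop Collision Bounds

Put $\kappa=1$ in OA and $\kappa=\varphi/20$ in MA. A controller uses *teams of size $m$* if the agents are partitioned into groups of at most $m$, each controlled using only its own states.

**Theorem 2 (Contraction Forces Collisions).** *Under Assumption 1, every $(C,\rho,b)_p$-contractive loop with $b\le1/4$ satisfies*

$$\Lambda\ge\frac{\kappa N^{1-1/p}}{32C},\qquad\Lambda\ge\frac{\kappa N}{2600\,\Gamma}. \tag{3}$$

*In particular, if $p=2$ and $b=0$, then*

$$\Lambda\ge\frac{\kappa}{5200}\cdot\frac{\sqrt N+N\sqrt{1-\rho}}{C}. \tag{4}$$

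*In OA with $p=2$ and teams of size $m$, also $\Lambda\ge N/(32C\sqrt m)$.*

The theorem covers all controllers, so it remains valid under input and state constraints. The constructions below impose no such constraints.

**Theorem 3 (Matching Controllers).** *There are absolute constants $C_0,c_1$ such that, under Assumption 1 and for $C\ge C_0$, the following controllers exist. Each is time-varying, has an internal state, and reaches $g$ in finite time.*

*(a) In OA, for every $\rho\in[1/2,1)$ and integer $1\le m\le N$, one with teams of size $m$, a metric certificate $(C^2,\rho)$, and $\Lambda\le c_1(N/C)\sqrt{1/m+1-\rho}$.*

*(b) In MA, one with a metric certificate $(C^2,\rho)$ for some $\rho<1$, and $\Lambda\le c_1\sqrt N/C$.*

*(c) In MA, one with a metric certificate $(C^2,1-1/\log_2(2N))$, and $\Lambda\le c_1N/C$.*

*(d) In both tasks, one that is $(C,\rho,0)_\infty$-contractive for some $\rho<1$, with $\Lambda\le c_1N/C$.*

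*(e) In both tasks, one that is safe from every start and $(40,\rho,30)_p$-contractive for some $\rho<1$ and both values of $p$.*

For $b=0$, $C\ge C_0$ and fixed density, the two theorems give the least collision exponent as follows.

| Task | Requirement | Order of the least $\Lambda$ |
|---|---|---|
| OA, MA | Euclidean norm, free rate | $\sqrt N/C$ |
| OA, MA | Infinity norm, free rate | $N/C$ |
| OA | Euclidean norm, rate $\rho\ge1/2$, teams of size $m$ | $(N/C)\sqrt{1/m+1-\rho}$ |
| MA | Euclidean norm, $1-\rho=1/\log_2(2N)$ | Between $N/(C\sqrt{\log N})$ and $N/C$ |

The controllers that achieve $\sqrt N/C$ make all left-or-right decisions jointly, by a foam, and then move one agent at a time. The third row shows that in OA this gain requires both large teams and a slow rate.

## 6. Consequences for Actor-Critic MPC

Let $e_k$ be the Riemannian distance between two plant trajectories, and $\zeta_k$ the distance between the Transformer states. Without noise, Section 5 of Marino et al. works with the inequalities

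$$e_{k+1}\le\rho_{mpc}e_k+\gamma_z\zeta_{k+1}+\bar d_{shift},\qquad\zeta_{k+1}\le\mathcal A_\delta\zeta_k+\gamma_x\max_{0\le j\le L}e_{k-j}.$$

Their conditions are $\rho_{mpc},\mathcal A_\delta<1$ and $\eta:=\gamma_x\gamma_z/((1-\rho_{mpc})(1-\mathcal A_\delta))<1$.

Suppose these hold for all starts in $\mathcal X_0$, with $\mu_2I\preceq M\preceq\bar mI$ on a convex state set. Let the network start from a fixed state, with its window padded by $x_0$. For $\rho<1$ close to 1, we have $(\rho-\rho_{mpc})(\rho-\mathcal A_\delta)\ge\gamma_x\gamma_z\rho^{1-L}$. Induction then gives

$$e_k\le\rho^ke_0+e_*,\qquad\zeta_k\le\frac{\gamma_x\rho^{k-L}e_0}{\rho-\mathcal A_\delta}+\frac{\gamma_xe_*}{1-\mathcal A_\delta},\qquad e_*=\frac{\bar d_{shift}}{(1-\rho_{mpc})(1-\eta)}.$$

Thus (2) holds with $p=2$, $C=\sqrt{\bar m/\mu_2}$ and $b=e_*/\sqrt{\mu_2}$. Below, the collision probability is at most $\varepsilon\le1/2$, so $\Lambda\le2\varepsilon$.

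**Removing the offset has a price.** By Theorem 2, either $b>1/4$ or $\bar m/\mu_2\ge\kappa^2N/(64\varepsilon)^2$. No analysis can remove the offset from a controller that is safe from every start. By Theorem 3(e), an offset independent of $N$ is compatible with full safety.

**An exact Riccati decrement costs more.** Marino et al. derive the MPC rate from a decrement of the metric by a multiple of the identity. Suppose the whole loop, in the setting of Definition 2, satisfied $D\Phi_k^\top(M_{k+1}\circ\Phi_k)D\Phi_k\preceq M_k-\underline mI$. Summing over $k$ and integrating along a segment gives $\Gamma^2\le\chi$. Hence $\chi\ge(\kappa N/(5200\varepsilon))^2$.

**Scope.** Our controllers can be written as actor–MPC loops. With $Q=I$ and $P=-2\hat\omega$, unconstrained MPC returns any dynamically feasible trajectory $\hat\omega$ that the actor chooses. We do not claim that these actors pass the small-gain test, and their internal state can be exponentially large. Our bounds concern random starts, so they do not contradict the experiments of Marino et al., which use prescribed ones.

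## 7. Conclusion

On two planar navigation tasks, contraction with a small offset forces a collision probability governed by the overshoot, the rate and the number of agents. Allowing memory and unconstrained motion, we determined its order at all rates $\rho\ge1/2$ for obstacle avoidance, and at a free rate for multi-agent navigation. The exact dependence on the rate in the multi-agent task remains open. So do matching constructions with static feedback or prescribed speed limits.

## Appendix

We use the Brunn–Minkowski and Gaussian Poincaré inequalities, together with the following facts.

- **Kirszbraun and McShane.** A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. The same holds when both spaces carry the infinity norm.
- **Talagrand (1996).** A variable $X\sim\gamma(\cdot\mid S)$ can be coupled with $Z\sim\gamma$ so that $\mathbb E|X-Z|^2\le2\log(1/\gamma(S))$.
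- **Föllmer's drift** (see Lehec, 2013). Conditioned on $B_1\in S$, a standard Brownian motion satisfies $dB_t=d\tilde B_t+v_t\,dt$. Under the conditioned law, $\tilde B$ is a Brownian motion, $v$ is adapted, and $\mathbb E\int_0^1|v_t|^2dt=2\log(1/\gamma(S))$.

### A.1 Proof of Theorem 1

We average a Gaussian inequality over the center of the Gaussian. Novaga and Song (2026) also use such averaging, for the perimeter of tilings.

Let the density be $\sigma>0$. Put $\lambda=\delta/2$ and $F_j=(-1)^{W_j}$. Then $\lambda F$ is 1-Lipschitz on $S$, and $|F|^2=n$. For $Y\sim\mathcal N(y,\frac\lambda2I)$, define the smooth functions

$$h(y)=\mathbb P(Y\in S),\qquad f_j(y)=\mathbb E[F_j(Y)\mathbf 1_S(Y)].$$

They satisfy $\partial_jf_j(y)=\frac2\lambda\mathbb E[(Y_j-y_j)F_j(Y)\mathbf 1_S(Y)]$.

Fix $y$, and let $V_j=\pm\lambda F_j$, with the sign of $\partial_jf_j(y)$. The map $V$ is 1-Lipschitz and takes finitely many values. Inequality (9) of Section A.7, rescaled to this Gaussian, reads

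$$\tfrac2\lambda\,\mathbb E\big[\langle Y-y,V(Y)\rangle-\tfrac12|V(Y)|^2\ \big|\ Y\in S\big]\le\log(1/h(y)).$$

Multiplying by $h$ gives

$$\lambda\sum_j|\partial_jf_j|\le h\log(1/h)+\lambda nh. \tag{5}$$

Lemma 5, rescaled in the same way, gives $\lambda^2(n-|f|^2/h^2)\le64\lambda\log(1/h)$. Since $|f_j|\le h$,

$$\lambda\sum_j|f_j|\ge\lambda|f|^2/h\ge\lambda nh-64\,h\log(1/h). \tag{6}$$

Translation by the unit vector $\mathbf e_j$ reverses the sign of $f_j$, and the other unit translations preserve $f_j$. Hence $2|f_j(y)|\le\int_0^1|\partial_jf_j(y+t\mathbf e_j)|\,dt$, and $|\partial_jf_j|$ is periodic. Integrating over $[0,1)^n$ gives $2\int|f_j|\le\int|\partial_jf_j|$.

Also $\int h=\sigma$, so concavity gives $J:=\int h\log(1/h)\le\sigma\log(1/\sigma)$. Integrating (5) and (6) now yields

$$2\lambda n\sigma-128J\le J+\lambda n\sigma.$$

Therefore $\lambda n\le129\log(1/\sigma)$. ∎

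### A.2 Proof of Theorem 2

The rotations of Section 3 preserve the law of the start. So $e^{-\Lambda}$ is the expectation over $a$ of the density of the set $S$ in Lemma 3.

Since $n\le N$, Lemmas 3 and 4 bound this density by $e^{-tn}$ with $t=N^{-1/p}/(32C)$. Lemma 3 and Theorem 1 give the same bound with $t=1/(2600\Gamma)$. In both cases $t\le1/32$. Using $n=N$ in OA and Lemma 2 in MA proves (3).

If $p=2$ and $b=0$, then $\Gamma\le C/\sqrt{1-\rho^2}\le C/\sqrt{1-\rho}$. Averaging the two bounds in (3) gives (4).

In OA, each team satisfies (2), as one sees by varying only its own start. The teams start independently, so their collision exponents add. A team of size $m'\le m$ contributes at least $\sqrt{m'}/(32C)\ge m'/(32C\sqrt m)$. ∎

### A.3 Proof of Theorem 3

**Step 1: Joint rounding.** Let $y$ be a bounded random vector in $\mathbb R^d$, and let $0<\delta\le1$. We construct a Borel set of probability at least $e^{-5\delta\sqrt d}$, and a map $s$ from it to $\mathbb Z^d$, such that $\|s(y)-y\|_\infty\le2$ and $s(y)=s(y')$ whenever $|y-y'|<\delta$. This is a thick-walled version of the constructions of Kindler et al. and of Alon and Klartag.

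Let $\psi(t)=(1-|t|)_+$, $f(y)=\prod_i\psi(y_i)^2$ and $f^+(y)=\sup_{|v|<\delta}f(y+v)$. For $\beta>0$, Cauchy–Schwarz gives

$$\psi(y_i+v_i)^2\le(\psi(y_i)+|v_i|)^2\le(\psi(y_i)^2+1/\beta)\,e^{\beta v_i^2}.$$

The function $f^+$ vanishes outside $(-2,2)^d$, and $\int\psi^2=2/3$. Taking $\beta=\sqrt{6d}/\delta$,

$$\int f^+\le e^{\beta\delta^2}(1+6/\beta)^d\int f\le e^{5\delta\sqrt d}\int f.$$

By integration over levels, some set $U=\{f>t\}$ with $0<t<1$, and its open $\delta$-neighborhood $U^+=\{f^+>t\}$, satisfy $\operatorname{vol}U^+\le e^{5\delta\sqrt d}\operatorname{vol}U$.

Draw $\xi_1,\xi_2,\dots$ independently and uniformly from a box containing $y+[-2,2]^d$ for every possible $y$. Let $j(y)$ be the first index with $y\in\xi_j+U^+$. Keep $y$ if $y\in\xi_{j(y)}+U$, and let $s(y)$ be an integer point nearest to $\xi_{j(y)}$.

If $y,y'$ are kept and $|y-y'|<\delta$, then $y'\in\xi_{j(y)}+U^+$, so $j(y')\le j(y)$. By symmetry the two indices agree. Each $y$ is kept with probability $\operatorname{vol}U/\operatorname{vol}U^+$. Fubini's theorem supplies a suitable sequence $(\xi_j)$.

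**Step 2: A sequential plan.** A *plan* from $a$ is a sequence $\pi_0=a$, $\pi_1=20a,\dots,\pi_\tau=g$ whose polygonal path has clearance at least 2 from time 1 on. We move agents one at a time with local detours, in the spirit of Agarwal et al. (2022).

Let $s\in\mathbb Z^{2N}$ satisfy $\|s-20a\|_\infty\le2$, so that $|s_i-20a_i|<3$. Define parking spots $r_i=20g_i+v$. In OA take $v=0$. In MA fix $v$ so that all spots are at least 20 from $[0,20\ell]^2$.

After time 1, the agents move in the order $i=1,\dots,N$. The *forbidden discs* for agent $i$ have radius 6. In OA there is one, centered at the origin. In MA they are centered at $s_j$ for $j>i$ and at $r_j$ for $j<i$. They are disjoint and contain neither $s_i$ nor $r_i$.

Take the curve $t\mapsto(1-t)s_i+tr_i$ on $[0,1]$. Replace each passage through a forbidden disc by a boundary arc, traversed over the same parameter interval. This displaces each point by at most 12. Only finitely many $s$ occur, so there is a common $T$ for which sampling at $t=0,1/T,\dots,1$ gives a polygon within distance 1 of the curve. In OA, $T$ is an absolute constant.

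Agent $i$ steps from $20a_i$ to $s_i$ and then follows this polygon. The clearance stays at least $6-1-3=2$. When all agents are parked, they move from $r$ to $g$ in one step, during which the clearance is at least that of $g$. This is a plan with $\tau=N(T+1)+2$.

Compare two such plans at the same step. Parked agents coincide, and a waiting agent $j$ differs by $20(a_j-a_j')$. The moving agents coincide if $s=s'$. Otherwise they differ by $20(1-t)(a_i-a_i')$, plus an error of length at most $6+24$. Thus

$$\|\pi_k(a,s)-\pi_k(a',s')\|_p\le20\|a-a'\|_p+30\cdot\mathbf 1\{s\ne s'\}. \tag{7}$$

**Step 3: From plans to a metric certificate.** Suppose plans $\pi_k(a)$ of common length $\tau$ are given on a set $\mathcal G\subseteq\mathcal X_0$. Suppose also that a map $E:\mathcal G\to\mathbb R^D$ has Lipschitz constant at most $L_E\ge1$, and that

$$|\pi_k(a)-\pi_k(a')|\le50\,|E(a)-E(a')|. \tag{8}$$

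We construct a controller that is safe on $\mathcal G$ and has a metric certificate $((5001L_E\rho^{-\tau})^2,\rho)$ for every $\rho\in(0,1)$.

Extend $E$ and the maps $E(a)\mapsto\pi_k(a)$ by Kirszbraun's theorem, and mollify them. This gives smooth maps $\bar E$ and $\Psi_k$, with Lipschitz constants at most $L_E$ and 50, such that $|\Psi_k(\bar E(a))-\pi_k(a)|\le1/2$ on $\mathcal G$. Take $\Psi_k\equiv g$ for $k\ge\tau$. The controller is

$$z_1=\bar E(x_0),\qquad z_{k+1}=\begin{cases}z_k,&1\le k<\tau,\\0,&k\ge\tau,\end{cases}\qquad u_k=\Psi_{k+1}(z_{k+1})-x_k.$$

For $a\in\mathcal G$, each agent is within $\frac12\min(t,1)$ of its plan at real time $t$. The planned clearance is at least $1+\min(t,1)$, so $a$ is safe.

Let $M_0=L_E^2I$. For $k\ge1$, let $M_k$ be the quadratic form

$$|dx-D\Psi_k(z)\,dz|^2+\rho^{2\min(k,\tau)}|dz|^2.$$

After each step the first term vanishes, because $x_{k+1}=\Psi_{k+1}(z_{k+1})$. The second term is then at most $\rho^2L_E^2|dx_0|^2$ for $k=0$. It equals $\rho^{2k+2}|dz_k|^2$ for $1\le k<\tau$, and it is zero for $k\ge\tau$. This proves the contraction inequality. Since $\|D\Psi_k\|\le50$,

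$$\rho^{2\tau}I/5001\preceq M_k\preceq5001L_E^2I\qquad(k\ge0).$$

**Step 4: Parts (a) and (b).** Apply Step 1 to $y=20a$, and let $\mathcal G$ be the set of kept starts. Put $E(a)=(a,\mathbf e_s)$, where the $\mathbf e_s$ are orthonormal vectors indexed by the possible roundings. Different roundings imply $|a-a'|\ge\delta/20$, so we may take $L_E=30/\delta$. Inequality (7) gives (8), and the resulting controller has $\Lambda\le5\delta\sqrt{2N}$.

For (b), take $\rho=2^{-1/\tau}$ and $\delta=60\cdot5001/C$.

For (a), let $m_0=\min(m,\lfloor1/(1-\rho)\rfloor)$. Split the vehicles into at most $2N/m_0$ teams of size at most $m_0$, and apply the construction to each team. Each plan has $\tau\le(T+3)/(1-\rho)$, so $\rho^{-\tau}\le4^{T+3}$. The teams therefore share the same metric bounds. The block-diagonal metric is a certificate $(C^2,\rho)$ when $\delta=30\cdot5001\cdot4^{T+3}/C$. Finally,

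$$\Lambda\le\frac{2N}{m_0}\cdot5\delta\sqrt{2m_0},\qquad\frac1{m_0}\le\frac1m+2(1-\rho).$$

**Step 5: Parts (d) and (e).** Round coordinatewise, setting $s=\lfloor20a+\xi\rfloor$ with $\xi\in[0,1)^{2N}$. For $0<\delta\le1/2$, let $\mathcal G$ consist of the starts for which every coordinate of $20a+\xi$ has fractional part at most $1-\delta$. Averaging over $\xi$ gives a shift with $\mathbb P(\mathcal G)\ge(1-\delta)^{2N}\ge e^{-4\delta N}$.

On $\mathcal G$, each coordinate of $s$ is a $(20/\delta)$-Lipschitz function of the corresponding coordinate of $a$. By (7), each $\pi_k$ is $(620/\delta)$-Lipschitz in the infinity norm. Extend $\pi_1,\dots,\pi_{\tau-1}$ by McShane's theorem, and put $\pi_k\equiv g$ for $k\ge\tau$. The controller stores $a$ and applies $u_k=\pi_{k+1}(a)-x_k$. Taking $\rho=2^{-1/\tau}$ and $\delta=1240/C$ proves (d).

For (e), use $s=\lfloor20a\rfloor$ on all of $\mathcal X_0$ and follow the plan exactly. Every start is safe, and (7) gives (2) with $C=40$, $b=30$ and $\rho=2^{-1/\tau}$.

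**Step 6: Part (c).** Keep $\mathcal G$ and $s$ from part (d), and use a parallel plan. Move from $20a$ to $s$, and then to $4s$. The agents now occupy distinct points of $4\mathbb Z^2$. Fix a positive multiple $H$ of 4 such that their heights lie in $[-H/4,H/4]$ for every start, and also when the procedure is started from $g$.

For $j=0,\dots,\lceil\log_2N\rceil-1$, select the agents $i$ for which bit $j$ of $i-1$ equals 1. Move them together right by 2, up by $2^jH$, and left by 2. They travel midway between lattice columns. They arrive at unoccupied lattice points, since selected and unselected agents have now been raised by different multiples of $H$. The clearance therefore stays at least 2.

Agent $i$ ends within $H/4$ of height $(i-1)H$. All agents can then move in one step to the points $(0,(i-1)H)$. From there, run in reverse the same procedure started from $g$.

This plan has $\tau=O(\log N)$, so $\rho^{-\tau}$ is bounded by an absolute constant for $\rho=1-1/\log_2(2N)$. Each $\pi_k$ is $a$, $20a$, $s$, a fixed translate of $4s$, or a constant. Thus (8) holds with $E(a)=(a,s)$ and $L_E=21/\delta$. Step 3, with $\delta$ a suitable constant multiple of $1/C$, proves (c). Choosing $C_0$ large makes $\delta\le1/2$ in all cases. ∎

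### A.4 Proof of Lemma 2

Condition on the first $N-2$ agents, and let $n'$ be the number of pairs in their configuration. Adding two agents destroys at most two pairs, so $n'\le n+2$.

There are $\ell^2/36\ge2N$ boxes, so at least $\ell^2/72$ are empty. In each empty box, the placements that make the last two agents a pair are all admissible. In midpoint and difference coordinates, they have volume $\pi\cdot3\pi$. The last two agents are uniform on a set of volume at most $\ell^4$. They therefore form a pair with conditional probability at least $\pi^2/(24\ell^2)$, and in that event $n=n'+1$.

By exchangeability, for $0\le t\le1/32$,

$$\mathbb E[ne^{-tn}]\ge\binom N2\frac{\pi^2}{24\ell^2}\,\mathbb E\,e^{-t(n'+1)}\ge\frac{\varphi N}{10}e^{-3t}\,\mathbb E\,e^{-tn}\ge\frac{\varphi N}{20}\,\mathbb E\,e^{-tn}.$$

Thus $\frac d{dt}\log\mathbb E\,e^{-tn}\le-\varphi N/20$. Integrating from $t=0$ proves the claim. ∎

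### A.5 Proof of Lemma 3

Assume $S$ is nonempty. Let $q_j(x)\in\mathbb R^2$ be the position of vehicle $j$ in OA, or the difference of the two positions of pair $j$ in MA. Then

$$|q_j(x)-q_j(x')|\le3\|x-x'\|_p,\qquad\sum_j|q_j(x)-q_j(x')|^2\le2|x-x'|^2.$$

Also $\|a(\theta)-a(\theta')\|_p\le4\pi\|\theta-\theta'\|_p$.

Since $b\le1/4$ and $\mathcal X_0$ is bounded, there is a time $K$ at which the values of each $q_j$ along any two trajectories are less than 1 apart. On safe trajectories $|q_j|\ge1$, so their directions at time $K$ differ by less than $1/6$ of a turn.

Fix one safe trajectory, and fix an argument of each $q_j$ on it at time $K$, measured in turns. For $\theta\in S$, let $\alpha_j(t;\theta)$ be the continuous argument of $q_j$ along the trajectory from $a(\theta)$ whose value at time $K$ is within $1/6$ of the fixed one. It is Borel and periodic in $\theta$. Let $\alpha_j^0$ be an argument of $q_j(a)$. Then

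$$W_j(\theta)=\theta_j+\alpha_j^0-\alpha_j(0;\theta)$$

is an integer, and $W$ is a labeling.

Suppose $W_j(\theta)\ne W_j(\theta')$ and $|\theta_j-\theta_j'|<1/2$. The two arguments differ by more than $1/2$ at time 0 and by less than $1/3$ at time $K$. At some time they differ by exactly $1/2$. The two vectors $q_j$ then point in opposite directions, so they are at least 2 apart. Their distance is convex in time between samples, so it is also at least 2 at some sample.

Thus different labels imply either $\|\theta-\theta'\|_p\ge1/2$ or

$$2\le3\big(4\pi C\|\theta-\theta'\|_p+1/4\big).$$

Both give the first bound. Counting the two kinds of coordinates gives the second:

$$d_H(\theta,\theta')\le4|\theta-\theta'|^2+\tfrac14\cdot2\Gamma^2(4\pi)^2|\theta-\theta'|^2\le100\Gamma^2|\theta-\theta'|^2.\qquad∎$$

### A.6 Proof of Lemma 4

Let the density be $\sigma>0$. The integer translates of $S_0=W^{-1}(0)$ partition $S$, so $S_0$ has volume $\sigma$. Let $Q$ be an open cube of side $\delta n^{-1/p}$. Any two points of $Q$ are less than $\delta$ apart in the $p$-norm. The integer translates of $S_0+Q$ are therefore disjoint, and $\operatorname{vol}(S_0+Q)\le1$. Brunn–Minkowski gives $\sigma^{1/n}\le1-\delta n^{-1/p}$. ∎

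### A.7 Proof of Lemma 5

Write $\mathcal H=\log(1/\gamma(S))$ and $w=\sqrt{2\mathcal H}$.

**Step 1: Moving the cells.** Let $V:S\to\mathbb R^n$ be 1-Lipschitz with finitely many values. For $0<t<1$, the map $x\mapsto x-tV(x)$ is injective. It is a translation on each level set of $V$. Its image has Gaussian measure at most 1, so

$$\int_S\exp\big(t\langle x,V(x)\rangle-\tfrac{t^2}2|V(x)|^2\big)\,d\gamma(x)\le1.$$

Jensen's inequality and the limit $t\to1$ give

$$\mathbb E\big[\langle X,V(X)\rangle-\tfrac12|V(X)|^2\big]\le\mathcal H. \tag{9}$$

**Step 2: The mean Jacobian.** Extend $F$ to a 1-Lipschitz map on $\mathbb R^n$. Let $Z\sim\gamma$, let $A=\mathbb E\,DF(Z)$, and let $r$ be the Frobenius norm $\|A\|_F$. The operator norm of $A$ is at most 1. Hence $V=A^\top(F-\mathbb EF(Z))$ is 1-Lipschitz, and it takes finitely many values on $S$.

Gaussian integration by parts gives $\mathbb E\langle Z,V(Z)\rangle=r^2$. The Poincaré inequality gives $\mathbb E|V(Z)|^2\le\mathbb E\|A^\top DF(Z)\|_F^2\le r^2$. Also $\mathbb E|AZ|^2=r^2$.

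Couple $X$ and $Z$ with $\mathbb E|X-Z|^2\le w^2$. Then $\mathbb E|V(X)|^2\le(r+w)^2$. Take expectations in the identity

$$\langle X,V(X)\rangle=\langle Z,V(Z)\rangle+\langle X-Z,V(X)\rangle+\langle AZ,F(X)-F(Z)\rangle.$$

Cauchy–Schwarz and (9) yield

$$\tfrac12w^2\ge r^2-w(r+w)-rw-\tfrac12(r+w)^2.$$

Thus $r^2-6rw-4w^2\le0$, so $r\le7w$. That is,

$$\|\mathbb E\,DF(Z)\|_F^2\le98\log(1/\gamma(S)). \tag{10}$$

**Step 3: Summing over scales.** Let $B$ be a standard Brownian motion. For $t<1$, put

$$h_t=\mathbb P(B_1\in S\mid B_t),\qquad A_t=\mathbb E[DF(B_1)\mid B_t].$$

Translating and rescaling (10) gives $\|A_t\|_F^2\le98\log(1/h_t)$. Write $\mathbb E_S$ for expectation conditioned on $B_1\in S$. Since $\mathbb Eh_t=\gamma(S)$, concavity gives

$$\mathbb E_S\log(1/h_t)=\frac{\mathbb E[h_t\log(1/h_t)]}{\gamma(S)}\le\mathcal H.$$

By Itô's formula, $F(B_1)-\mathbb EF(Z)=\int_0^1A_t\,dB_t$ almost surely. This remains true under the conditioned law, where $dB_t=d\tilde B_t+v_t\,dt$. The Itô isometry and the bound $\|A_t\|\le1$ give

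$$\mathbb E_S\Big|\int_0^1A_t\,d\tilde B_t\Big|^2\le98\mathcal H,\qquad\mathbb E_S\Big|\int_0^1A_tv_t\,dt\Big|^2\le2\mathcal H.$$

Hence $\mathbb E|F(X)-\mathbb EF(Z)|^2\le(\sqrt{98}+\sqrt2)^2\mathcal H=128\mathcal H$. Centering at $\mathbb EF(X)$ can only decrease the left side. ∎
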